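# A Reflection Proof of the Step Size Bounds for LMS-like Principal Component Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal and Vetterli bounded the step sizes for which gradient descent over Givens angles converges locally to a transform that diagonalizes a fixed correlation matrix. A short proof of their bounds is given, with the same constants and for both of their cost functions at once. A reflection shows that the descent preserves each coordinate axis of the parameter space, so a $2\times2$ calculation suffices. The setting is that of the original proof: the angles are measured from the target transform, and the eigenvalues are distinct (and positive, for the second cost function). Neither the choice of angles nor the distinctness appears in the printed statement, and neither can simply be dropped. For an arbitrary target, local convergence to that target is decided for all step sizes except at most one.

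## I. Introduction

The step size bound for LMS filtering is easy to explain: in suitable coordinates, the mean update splits into scalar recursions. Goyal and Vetterli [1] introduced an analogue of LMS for transform coding, in which the angles of a product of Givens rotations are adapted by gradient descent. Their main result [1, Theorems 1 and 3] is a step size bound for local convergence, one for each of two cost functions, when the correlation matrix is fixed and known. This paper shows that these bounds also come from scalar recursions.

The proof in [1] differentiates the product of rotations and evaluates a Hessian for each cost function. For the second function this takes an appendix. We do not differentiate the product at all. Instead we observe that, when the angles are measured from the target, a descent started with a single nonzero angle never changes the other angles. This determines the derivative of the update, one column at a time.

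Related algorithms have been analyzed by other means. Smith [2, Example 4.12] treats the off-diagonal cost by calculus on the rotation group. Usevich, Li, and Comon [3] obtain local rates for Jacobi-type methods from Riemannian Hessians. Li and Feng [4] give a sufficient step size for descent on the group, and Delmas [5] studies a Givens-parameterized Rayleigh quotient method through a differential equation. For the iteration considered here, the proof in [1] is the only earlier one known to us.

Our ingredients are familiar. The $2\times2$ calculation is the one behind Jacobi's method [6], and it appears in [1] for $N=2$. Invariance under sign changes is a standard device; Gong *et al.* [7] use it, along with tests in single rotation planes, for a different objective on the orthogonal group. The contribution is to use these two facts in place of the Hessian computations of [1].

## II. Problem Definition, Basic Strategy, and Outline

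Let $X$ be a real symmetric $N\times N$ matrix, $N\ge2$, and let $K=N(N-1)/2$. A vector of angles $\Theta\in\mathbb R^K$ specifies a rotation $T_\Theta$ and a transformed matrix $Y(\Theta)=T_\Theta XT_\Theta^T$. For a cost function $J$ and a step size $\alpha>0$, the algorithm is

$$\Theta_{n+1}=\Phi(\Theta_n),\qquad \Phi(\Theta)=\Theta-\alpha\nabla J(\Theta).\tag{1}$$

We call $\Theta_\star$ a *diagonalizer* if $Y(\Theta_\star)$ is diagonal. We then write $T_\star=T_{\Theta_\star}$ and $Y(\Theta_\star)=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$. We say that $\Theta_\star$ *attracts* if $\Theta_n\to\Theta_\star$ for every $\Theta_0$ sufficiently close to it. Vector norms are Euclidean and matrix norms are spectral.

The proofs in [1] begin by taking $X=\Lambda$ and $\Theta_\star=0$. This amounts to measuring angles from the target, that is, to using the transforms $T_\Theta T_\star$, and it can be done for any $X$. The proofs end by placing the eigenvalues of $\Phi'(0)$ inside the unit circle, which requires the $\lambda_i$ to be distinct.

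Section III recalls the cost functions and the bounds. Section IV-B contains the complete new proof, in the setting just described. Section IV-C and the appendices determine what happens outside that setting; the new proof does not depend on them.

## III. Performance Criteria

The cost functions of [1] are

$$J_1=\sum_{i\ne j}Y_{ij}^2,\qquad J_2=\prod_{i=1}^N Y_{ii}.$$

The letter $J$ stands for either. Whenever $J=J_2$, we assume that $X$ is positive definite. This is implicit in [1], where $X$ is a correlation matrix and the bound divides by its eigenvalues.

Number the pairs $(i,j)$, $i<j$, lexicographically by $k=1,\dots,K$. For the $k$th pair put

$$c_k=\begin{cases}2(\lambda_i-\lambda_j)^2&\text{for }J_1,\\[2pt](\lambda_i-\lambda_j)^2\prod_{m\ne i,j}\lambda_m&\text{for }J_2.\end{cases}$$

Let $C=\mathrm{diag}(c_1,\dots,c_K)$ and $c_{\max}=\max_kc_k$. With $J_{\min}=\prod_m\lambda_m$, the two bounds of [1] are

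$$\alpha<\Big[2\max_{i,j}(\lambda_i-\lambda_j)^2\Big]^{-1}\qquad\text{and}\qquad\alpha<\Big[J_{\min}\max_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\Big]^{-1}.$$

Each says that $\alpha c_{\max}<1$.

## IV. Convergence of Performance Surface Search

### A. Parameterization of Transform Matrices

For the $k$th pair $(i,j)$, the Givens rotation $G_k(\theta)$ agrees with the identity outside its $2\times2$ block on $\{i,j\}$, which is

$$\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.$$

The transform is $T_\Theta=G_1(\theta_1)\cdots G_K(\theta_K)$. Thus $T_{\theta e_k}=G_k(\theta)$, where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. Both cost functions are trigonometric polynomials in $\Theta$, so $\Phi$ is smooth.

### B. Descent with Angles Measured from the Target

*Lemma 1:* If $X=\Lambda$ is diagonal, then for every $k$ and every $\theta$,

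$$\nabla J(\theta e_k)=\tfrac12c_k\sin(4\theta)\,e_k.\tag{2}$$

*Proof:* Let $(i,j)$ be the $k$th pair. The matrix $Y(\theta e_k)$ differs from $\Lambda$ only in its block on $\{i,j\}$. This block has off-diagonal entry $y=\frac12(\lambda_j-\lambda_i)\sin2\theta$ and determinant $\lambda_i\lambda_j$. Hence $J_1=2y^2$ and $J_2=(\lambda_i\lambda_j+y^2)\prod_{m\ne i,j}\lambda_m$. In both cases

$$J(\theta e_k)=J(0)+\tfrac14c_k\sin^22\theta,$$

which gives the $k$th component of (2).

Any other pair, say the $\ell$th, contains an index $m\notin\{i,j\}$. Let $F$ be the reflection that negates coordinate $m$. Conjugation by $F$ fixes $\Lambda$ and $G_k(\theta)$ and turns $G_\ell(t)$ into $G_\ell(-t)$, so

$$Y(\theta e_k-te_\ell)=F\,Y(\theta e_k+te_\ell)\,F.$$

This conjugation only changes signs of off-diagonal entries, which affects neither cost. So $J(\theta e_k+te_\ell)$ is even in $t$, and its derivative at $t=0$ is zero. ■

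*Theorem 1 ([1, Theorems 1 and 3]):* Let $X$ have distinct eigenvalues, and measure angles from the target, so that $X=\Lambda$ and $\Theta_\star=0$. If $0<\alpha<1/c_{\max}$, then for either cost function the iteration (1) converges exponentially to $\Theta_\star$ from every sufficiently close $\Theta_0$.

*Proof:* By (2), $\Phi(\theta e_k)=(\theta-\frac12\alpha c_k\sin4\theta)e_k$. Hence $\Phi(0)=0$ and $\Phi'(0)=I-2\alpha C$, whose norm is $\rho=\max_k|1-2\alpha c_k|<1$. Fix $q\in(\rho,1)$. By the definition of the derivative, $\|\Phi(\Theta)\|\le q\|\Theta\|$ on some ball about $0$. For $\Theta_0$ in that ball, $\|\Theta_n\|\le q^n\|\Theta_0\|$. ■

The almost global result of [1] for $N=2$ follows from the same formula, and it holds along each axis in any dimension.

*Corollary 1 ([1, Theorem 2] when $N=2$):* Under the hypotheses of Theorem 1, let $\Theta_0=\theta_0e_k$, where $\theta_0$ is not an odd multiple of $\pi/4$. Then $\Theta_n$ converges exponentially to the diagonalizer $\bar\theta e_k$, where $\bar\theta$ is the multiple of $\pi/2$ nearest to $\theta_0$.

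*Proof:* By periodicity, assume $|\theta_0|<\pi/4$. One step multiplies $\theta$ by $1-2\alpha c_k\frac{\sin4\theta}{4\theta}$. On $|\theta|\le|\theta_0|$ this factor, extended continuously to $\theta=0$, lies in $(-1,1)$. By compactness its modulus is bounded by a constant less than one. ■

### C. Descent toward an Arbitrary Target

The statements printed in [1] allow any diagonalizer and any spectrum. Read with the angles held fixed, they need correction. Moving the origin to $\Theta_\star$ is a nonlinear change of variables, and gradient descent is not invariant under such changes.

The correction follows from Lemma 1 and the chain rule. The matrices $E_k=G_k'(0)$ form a basis of the skew-symmetric matrices, so $\Theta\mapsto T_\Theta$ gives smooth coordinates on the rotations near $I$. For $\Theta$ near $\Theta_\star$ we may therefore write

$$T_\Theta=T_{\psi(\Theta)}T_\star,\qquad\psi(\Theta_\star)=0,$$

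with $\psi$ smooth. Let $M=\psi'(\Theta_\star)$. Its $k$th column lists the above-diagonal entries of

$$\frac{\partial T_\Theta}{\partial\theta_k}T_\Theta^T=P_kE_kP_k^T,\qquad P_k=G_1(\theta_1)\cdots G_{k-1}(\theta_{k-1}),\tag{3}$$

evaluated at $\Theta_\star$. In particular, $M=I$ when $\Theta_\star=0$.

We have $J=J^\Lambda\circ\psi$, where $J^\Lambda$ is the cost with $X$ replaced by $\Lambda$. By Lemma 1, $J^\Lambda$ has gradient $0$ and Hessian $2C$ at the origin. Hence

$$\Phi(\Theta_\star)=\Theta_\star,\qquad\Phi'(\Theta_\star)=I-2\alpha H,\qquad H=M^TCM.\tag{4}$$

The matrix $H$ is positive semidefinite. It is nonsingular exactly when $M$ is nonsingular and the eigenvalues of $X$ are distinct.

*Theorem 2:* Let $\Theta_\star$ be any diagonalizer and let $\alpha>0$. For either cost function:

(a) If $H$ is nonsingular and $\alpha\|H\|<1$, then $\Theta_\star$ attracts, with exponential convergence.

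(b) If $H$ is singular or $\alpha\|H\|>1$, then $\Theta_\star$ does not attract.

(c) $\|H\|\le(N-1)c_{\max}$. No smaller factor than $N-1$ is valid for all $X$ and $\Theta_\star$, even among those with $H$ nonsingular.

*Proof:* In case (a), $\|I-2\alpha H\|<1$, and we conclude as in Theorem 1. Parts (b) and (c) are proved in Appendices A and B. ■

Thus, at a target with $H$ nonsingular, the bound of [1] divided by $N-1$ is always sufficient. The only case left undecided is $\alpha=1/\|H\|$ with $H$ nonsingular. In the setting of Theorem 1, this value lies outside the range claimed in [1].

*Example:* Take $N=3$, $\Theta_\star=(0,\pi/6,0)$, $\Lambda=\mathrm{diag}(3,1,2)$, and $X=T_\star^T\Lambda T_\star$. For both costs $c_1=c_{\max}=8$, so the printed bound allows $\alpha=1/10$. By (3),

$$M=\begin{bmatrix}1&0&-1/2\\0&1&0\\0&0&\sqrt3/2\end{bmatrix}.$$

For $h=(2,0,-1)^T$ we get $h^THh=50+\frac34c_3>10\|h\|^2$. So $\alpha\|H\|>1$, and $\Theta_\star$ does not attract.

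With a repeated eigenvalue, Theorem 2(b) shows that no diagonalizer attracts. The algorithm can still succeed by converging to a neighboring one.

*Theorem 3:* Allow repeated eigenvalues. Let $\Theta_\star$ be a diagonalizer at which $M$ is nonsingular, and let $\alpha>0$ satisfy $\alpha\|H\|<1$. Then from every $\Theta_0$ sufficiently close to $\Theta_\star$, the iteration converges exponentially to a diagonalizer within distance $O(\|\Theta_0-\Theta_\star\|)$ of $\Theta_\star$.

The proof is in Appendix C. When $\Theta_\star=0$, the hypothesis is exactly the bound $\alpha c_{\max}<1$ of [1].

### D. Comments and Comparisons

Both proofs of Theorem 1 rest on the matrix $\Phi'(0)$; the difference is the work needed to find it. The original proof uses the derivative of the $K$-fold product, two gradient formulas, and two Hessian formulas [1, (6)–(10), (12)–(14)]. For $J_2$ it also needs second derivatives of the product, which are treated by cases in an appendix with a further lemma and corollary. A stability theorem is then cited.

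Section IV-B uses one $2\times2$ product, one reflection, and the definition of the derivative, and it handles the two costs together. It never refers to the order of the rotations, so Theorem 1 holds for any order. It also explains why the mixed derivatives in [1] vanish: the reflection argument applies to every smooth cost that is insensitive to the signs of the rows of the transform.

## V. Conclusions

When angles are measured from the target, the descent restricted to any coordinate axis is the two-dimensional descent. For distinct eigenvalues, both step size bounds of Goyal and Vetterli follow at once. At other targets with $M$ nonsingular, the same calculation and the chain rule give the threshold $1/\|M^TCM\|$. These results concern a fixed, known matrix; we make no claim about the stochastic or quantized updates simulated in [1].

## Appendices

### A. Failure of Attraction

*Singular $H$.* By (4), every diagonalizer is a fixed point. It therefore suffices to find other diagonalizers arbitrarily close to $\Theta_\star$. If $M$ is nonsingular, then some $c_k$ is zero. The rotation $G_k(t)$ then commutes with $\Lambda$, and $\psi^{-1}(te_k)$ is a curve of diagonalizers through $\Theta_\star$.

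If $M$ is singular, so is the derivative of $\Theta\mapsto T_\Theta$ at $\Theta_\star$. We show by induction on $N$ that $T_\Theta=T_\star$ at other points arbitrarily close to $\Theta_\star$. For $N=2$ the derivative is never singular. For $N>2$, write $T_\Theta=R(a)S(s)$, where $a=(a_2,\dots,a_N)$ holds the angles of the pairs $(1,j)$ and $S(s)$ is the Givens product on coordinates $2,\dots,N$. If the derivative of $S$ is singular at $s_\star$, the induction hypothesis applies.

Otherwise, a nonzero null vector of the derivative of $T_\Theta$ has a nonzero $a$-part. Let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. Since $T_\Theta b_1=R(a)b_1$, the partial derivatives of $R(a)b_1$ are linearly dependent at $a_\star$. Now $R(a)b_1=v_N$, where

$$v_1=b_1,\qquad v_j=(\cos a_j)v_{j-1}-(\sin a_j)b_j.$$

These are spherical coordinates: the vectors $\partial v_N/\partial a_j$ are orthogonal, with lengths $\prod_{m>j}|\cos a_m|$. Dependence forces $\cos a_m=0$ for some $m\ge3$, and then changing $a_2$ does not change $v_N$.

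After a small change of $a_2$, the rotation $R(a)^TT_\star$ fixes $b_1$ and is close to $S(s_\star)$. By the inverse function theorem it equals $S(s)$ for some $s$ close to $s_\star$. Thus $R(a)S(s)=T_\star$, as required.

*The case $\alpha\|H\|>1$.* We show that the initial points converging to $\Theta_\star$ form a set of measure zero. The argument follows [8], [9], with a direct estimate in place of the stable manifold theorem.

The symmetric matrix $A=I-2\alpha H$ has least eigenvalue $-\mu<-1$, and its other eigenvalues have modulus at most some $\nu\in[0,\mu)$. Split each vector as $u+w$, with $u$ in the eigenspace of $-\mu$ and $w$ orthogonal to it. Choose $\epsilon>0$ with $\mu-2\epsilon>\max(1,\nu+2\epsilon)$, and a closed ball $B$ about $\Theta_\star$ on which $\|\Phi'-A\|\le\epsilon$. If two points of $B$ differ by $u+w$ with $\|w\|\le\|u\|$, then their images differ by $u'+w'$ with

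$$\|u'\|\ge(\mu-2\epsilon)\|u\|\ge(\nu+2\epsilon)\|u\|\ge\|w'\|.$$

If the points are distinct, their separation grows exponentially until one orbit leaves $B$. So the closed set $W$ of points whose orbits stay in $B$ meets each line parallel to a fixed eigenvector of $-\mu$ at most once. By Fubini's theorem, $W$ is null.

The function $\det\Phi'$ is analytic, and it is at least $1$ at a maximum of the periodic function $J$. Its zero set is therefore null. Off that set $\Phi$ is a local diffeomorphism, so preimages of null sets under $\Phi$ are null. Every point whose orbit converges to $\Theta_\star$ lies in the null set $\bigcup_{n\ge0}\Phi^{-n}(W)$. This proves Theorem 2(b). ■

### B. The Factor $N-1$

The dot product of the above-diagonal parts of two skew-symmetric matrices $U,V$ is $\frac12\mathrm{tr}(U^TV)$, which is invariant under orthogonal conjugation. Fix $i$, and let $Q$ be the product of the rotations whose pairs have first index less than $i$. For the pair $(i,j)$, the matrix (3) is

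$$Q\,(u_jb_j^T-b_ju_j^T)\,Q^T,$$

where $u_j$ is a unit vector supported on $\{i,\dots,j-1\}$. The above-diagonal part of the middle factor consists of $u_j$ in column $j$. Hence the columns of $M$ with first index $i$ are orthonormal. It follows that $MM^T$ is a sum of $N-1$ orthogonal projections, and

$$\|H\|\le c_{\max}\|M\|^2\le(N-1)c_{\max}.$$

For sharpness, fix distinct positive eigenvalues with $\lambda_1$ largest and $\lambda_2$ smallest. Then $c_1=c_{\max}$ for both costs. Any $\Theta_\star$ is a diagonalizer for $X=T_\star^T\Lambda T_\star$. Give each pair $(i,i+2)$ the angle $-\pi/2$, and give all other pairs the angle $0$.

The rotation for $(i,i+2)$ carries the coordinate plane $(i+1,i+2)$ onto the plane $(i,i+1)$. By (3), the $N-1$ columns of $M$ belonging to the pairs $(i,i+1)$ are therefore all $\pm e_1$. Thus

$$\|H\|\ge c_1\|M^Te_1\|^2\ge(N-1)c_{\max}.$$

Finally, $\det M$ is analytic in $\Theta_\star$ and equals $1$ at the origin, so $M$ is nonsingular at points arbitrarily close to the chosen one. At those points $H$ is nonsingular, and $\|H\|$ is arbitrarily close to $(N-1)c_{\max}$. This proves Theorem 2(c). ■

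### C. Repeated Eigenvalues

We expand about the nearest diagonalizer, a standard approach to non-isolated minima; see [10] and its references.

Let $Z$ be the closed set of diagonalizers, and write $\psi_p,M_p,H_p$ for the objects of Section IV-C at $p\in Z$. The eigenvalues have only finitely many orderings, so $Y(p)=\Lambda$ for $p\in Z$ near $\Theta_\star$. For such $p$, the matrix $M_p$ is nonsingular, and $H_p=M_p^TCM_p$ is continuous in $p$ and of constant rank. Hence there is one $\rho<1$ such that, for all $p\in Z$ near $\Theta_\star$,

$$\|(I-2\alpha H_p)h\|\le\rho\|h\|\qquad\text{whenever }h\perp\ker H_p.$$

The kernel is spanned by the vectors $M_p^{-1}e_k$ with $c_k=0$. These are the tangents at $p$ of the curves $\psi_p^{-1}(te_k)$, which lie in $Z$.

Given $\Theta$ near $\Theta_\star$, let $p$ be a nearest point of $Z$ and put $d(\Theta)=\|\Theta-p\|$. Then $\|p-\Theta_\star\|\le2\|\Theta-\Theta_\star\|$. By minimality, $\Theta-p$ is orthogonal to the tangents above, and so to $\ker H_p$. Fix $q\in(\rho,1)$. The second derivatives of $\Phi$ are bounded, so (4) and Taylor's theorem give constants $L,r>0$ with

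$$\|\Phi(\Theta)-p\|\le\rho\,d(\Theta)+L\,d(\Theta)^2\le q\,d(\Theta)\qquad\text{for }\|\Theta-\Theta_\star\|\le r.$$

On this ball, therefore, $d(\Phi(\Theta))\le q\,d(\Theta)$ and $\|\Phi(\Theta)-\Theta\|\le2d(\Theta)$.

Let $\delta=\|\Theta_0-\Theta_\star\|$ satisfy $\delta+2\delta/(1-q)\le r$. By induction the iterates stay in the ball, with $d(\Theta_n)\le q^n\delta$ and $\|\Theta_{n+1}-\Theta_n\|\le2q^n\delta$. They converge exponentially to a point of $Z$ within $\delta+2\delta/(1-q)$ of $\Theta_\star$. This proves Theorem 3. ■

## References

[1] V. K Goyal and M. Vetterli, "Adaptive transform coding using LMS-like principal component tracking," Tech. Rep., École Polytechnique Fédérale de Lausanne, 1998.

[2] S. T. Smith, "Optimization techniques on Riemannian manifolds," *Fields Inst. Commun.*, vol. 3, 1994; arXiv:1407.5965.

[3] K. Usevich, J. Li, and P. Comon, "Approximate matrix and tensor diagonalization by unitary transformations: Convergence of Jacobi-type algorithms," *SIAM J. Optim.*, vol. 30, 2020; arXiv:1905.12295.

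[4] Z. Li and J. Feng, "Discrete double-bracket flows for isotropic-noise invariant eigendecomposition," arXiv:2602.13759, 2026.

[5] J.-P. Delmas, "Performances analysis of a Givens parametrized adaptive eigenspace algorithm," *Signal Processing*, vol. 68, 1998.

[6] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 2nd ed., Johns Hopkins Univ. Press, 1989.

[7] W. Gong, J. Zazo, Q. Luo, P. Wang, J. Hensman, and C. Ma, "ARO: A new lens on matrix optimization for large models," arXiv:2602.09006, 2026.

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent converges to minimizers," arXiv:1602.04915, 2016.

[9] K. Ahn, J. Zhang, and S. Sra, "Understanding the unstable convergence of gradient descent," arXiv:2204.01050, 2022.

[10] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions," arXiv:2303.00096, 2023.
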